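# Long Sequences Remove the Approximation Barrier in Learning to Rank with Dependent Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cascading bandits in which a hidden user, drawn from an arbitrary population, makes the outcomes of the items dependent. Efficient algorithms for such problems are guaranteed only a constant fraction of the optimal reward, typically $1-1/e$. We show that this loss disappears on long sequences. With $d$-dimensional features and sequences of length $b$, the best fraction attainable in polynomial time is $1-\tilde\Theta(d/b)$, unless P = NP, and every locally optimal sequence attains it. We extend the analysis to slowly varying rewards, losses and flexible lengths. We then give a contextual bandit algorithm, efficient given an online estimator of the population, whose regret is the unavoidable $\tilde O(d/b)$ per round plus a term of the form $\sqrt{bT}$.

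## 1 Introduction

A ranking system commits to an ordered list of items, which are tried until one succeeds. The items may be search results, recommendations, or routes for a payment. Most of the theory assumes that they succeed independently. In practice they share hidden causes: a user who skips one article is likely to skip similar ones, and a problem with a card affects many routes at once.

Under dependence, the best list is NP-hard to compute, so regret is measured against a fraction $\gamma$ of the optimum. In general $\gamma=1-1/e$ is the polynomial-time limit [Feige, 1998]. Santara et al. [2021] studied long sequences with features, rewards and losses. The factor they obtain for their dependent model decays like $1/b$ with the length. We ask what dependence really costs on long sequences, and find that the cost vanishes.

**Our contribution.** Success probabilities are linear in the item features and in a hidden user vector. The law of that vector is arbitrary, and the probabilities need not be small.

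- Every locally optimal sequence has a $1-O(d\log b/b)$ fraction of the optimal success probability. An additive version holds with position-dependent rewards and losses (Theorem 1).
- Attaining $1-cd/b$ is NP-hard for an absolute constant $c>0$ (Theorem 2). The cost of dependence is thus determined up to one logarithm.
- The additive guarantee can be learned from cascade feedback while the item set changes at every round (Theorem 3). For a fixed item set it can be learned in polynomial time without even knowing the features (Corollary 1).

**Related work.** Cascading bandits are due to Kveton et al. [2015]. Zong et al. [2016] added linear features, and Vial et al. [2022] studied minimax rates. All three assume independence. For dependent outcomes, Radlinski et al. [2008] and Streeter and Golovin [2008] learn the greedy list and obtain $\gamma=1-1/e$. Yue and Guestrin [2011] obtain the same factor with topic features. Recent work on submodular bandits retains it [Nikolaou and Terzi, 2026; Wan and Zhang, 2026]. For general submodular objectives, local search guarantees only $1/2$ [Nemhauser et al., 1978]. Appendix C credits the techniques we borrow.

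## 2 Setting and Main Notation

We follow the protocol of Santara et al. [2021]. In round $t$ the learner receives a context, which may depend on the past and consists of:

- a finite set $A_t$ of items with features in $X\subseteq\mathbb R^d$, where different items may share features;
- a set $\mathcal S_t\subseteq\{0,\dots,\min(b,|A_t|)\}$ of at most $m$ allowed lengths;
- rewards $1\ge r_1\ge r_2\ge\dots>0$ and losses $\ell_0,\ell_1,\ldots\in[-1,0]$, whose dependence on $t$ we suppress.

The learner plays a sequence $J_t$ of distinct items with length $s\in\mathcal S_t$. It observes the position $j$ of the first success and earns $r_j$. If all items fail, it observes this and earns $\ell_s$.

We assume that the rewards are convex, meaning that $r_j-r_{j+1}$ is non-increasing, and that $r_1-r_2\le\Delta$ in every round. The *vanilla* scenario has $r_j=1$, $\ell_s=0$ and $\mathcal S_t=\{b\}$, so that $\Delta=0$ and $m=1$.

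### 2.1 Generative model

A vector $u\in\mathbb R^d$ is *admissible* if $p_u(x)=u^\top x\in[0,1]$ for all $x\in X$. A *population* $P$ is any distribution on admissible vectors. Each round draws a fresh hidden $u\sim P$. Given $u$, each item $x$ succeeds independently with probability $p_u(x)$.

A point mass gives linear cascading bandits. A population on the coordinate vectors gives probabilistic topic coverage. With one dimension per item, we obtain every joint law of the outcomes.

For a set $S$ of items, write
$$p_u(S)=\sum_{x\in S}p_u(x),\qquad N_u(S)=\prod_{x\in S}(1-p_u(x)),\qquad F(S)=1-\mathbb E_{u\sim P}N_u(S).$$
Let $J=\langle x_1,\dots,x_n\rangle$ have prefixes $J_j=\{x_1,\dots,x_j\}$. With terminal loss $\ell$, its expected reward is
$$V_P(J;\ell)=\ell+\sum_{j=1}^n w_jF(J_j),\qquad w_j=r_j-r_{j+1}\ \ (j<n),\qquad w_n=r_n-\ell .\tag{1}$$
The weights are non-negative and sum to at most $2$. We abbreviate $V_P(J)=V_P(J;\ell_n)$.

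Throughout we use the parameters
$$\Lambda=\lceil 2\ln(4b)\rceil,\qquad K=\lceil d\log_2(32b^2d^{3/2})\rceil,\qquad k=\Lambda^2K=O\big(d\log^3(2bd)\big),$$
$$\varepsilon(s)=7k(\Delta+4/s)\quad(s\ge1),\qquad\varepsilon(0)=0.$$
Constants are not optimized.

### 2.2 Parametric model

When item sets change, we access $P$ through an online estimator. Let $P(o\mid J)$ be the probability of feedback $o$ on $J$, and let
$$H_J^2(P,Q)=\sum_o\Big(\sqrt{P(o\mid J)}-\sqrt{Q(o\mid J)}\Big)^2.$$
Before round $t$ the estimator outputs a population $\hat P_t$. We assume a known bound $\mathrm{Est}\ge1$ with
$$\mathbb E\sum_{t=1}^TH^2_{J_t}(P,\hat P_t)\le \mathrm{Est}.\tag{2}$$
Posterior means give the following bounds (Appendix B).

| What is known about $P$ | $\mathrm{Est}$ |
|---|---|
| It lies in a class of $M$ populations | $O(\log M)$ |
| It mixes $M$ known vectors with unknown weights | $O(M\log T)$ |
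| It is arbitrary on a known set of $M$ vectors, such as a grid with $\log M=\tilde O(d)$ | $O(\sqrt{bT}\log(bTM))$ |

The second estimator has a polynomial-time implementation [Kalai and Vempala, 2002]. We do not claim that the third is efficient.

## 3 Known Population

An *edit* deletes one item from a sequence and then inserts, at any position, an item not in the remainder. The deleted item may be reinserted. A sequence is *$\delta$-stable* if no edit increases $V_P(\cdot\,;\ell)$ by more than $\delta$. Local search reaches such a sequence after at most $2/\delta$ edits.

The main result of this section is that long stable sequences are almost optimal.

**Theorem 1.** *Let $P$ be any population and $A$ any finite item set.*

*(a) Let $J$ be $b^{-2}$-stable, with length $1\le n\le b$. Every sequence $J^*$ of length $n$ satisfies*
$$V_P(J^*;\ell)-V_P(J;\ell)\le 7k(\Delta+3/n).$$

*(b) In the vanilla scenario, let $J$ be $\delta$-stable, with length $b$. Every sequence $J^*$ of length $b$ satisfies*
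$$F(J^*)\le\Big(1+\frac{3\Lambda d+2}{b}\Big)F(J)+(b+2\Lambda d)\,\delta .$$

To get a pure ratio from (b), start from a sequence containing the best single item, which has at least $1/b$ of the optimal value. Accept edits that multiply $F$ by more than $1+b^{-2}$. After $O(b^2\log b)$ edits the search stops, with ratio $1-O(d\log b/b)$. The next theorem shows that only the logarithm could be improved.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $b=b(d)\ge d$ be polynomially bounded and computable in polynomial time. In the vanilla scenario, with $P$ given explicitly, it is NP-hard to find $J$ with $F(J)\ge\max F-cd/b$.*

*Moreover, unless NP = RP, no polynomial-time learner has expected regret at most $cdT/(2b)+\mathrm{poly}(b)\,T^{1-\zeta}$ for a constant $\zeta>0$.*

**Remark 1.** Greedy does not improve with length in this way. Take equally likely users $(1,0)$ and $(0,1)$, and $b$ copies each of the items $(10/b,0)$ and $(5/b,1/b)$. As $b\to\infty$, greedy spends a fraction $(\ln5)/10$ of its list on the first kind and fails with probability about $0.218$. A list of the second kind fails with probability about $0.187$.

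## 4 Unknown Population

The proof of Theorem 1 bounds the suboptimality of $J$ by a linear combination of marginal gains. Each of these gains is the probability of one feedback value on a slightly perturbed copy of $J$. Algorithm 1 therefore plans under $\hat P_t$ and plays a random perturbation of its plan.

> **Algorithm 1.** Input: $\nu>0$. In each round $t$:
>
> 1. Receive the context and the estimate $\hat P_t$.
> 2. For each $s\in\mathcal S_t$, define a distribution $q_s$ on sequences of length $s$. If $s\le1$, use any fixed sequence. Otherwise:
>    - Find $J$ of length $n=s-1$ that is $b^{-2}$-stable for $V_{\hat P_t}(\cdot\,;\ell_s)$.
>    - Compute the probe set $B$ of $J$, which has at most $K$ items (Appendix A).
>    - Draw $j\le n$ with probability proportional to $w_j$. Draw $y$ uniformly from $J_j$ and $z$ uniformly from $B\setminus J_j$. If the latter set is empty, take any $z\notin J_j$.
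>    - Output $J_j\setminus\{y\}$ in its original order, then $y$, then $z$, then the unused items of $J$ in order. If $z\in J$, append any unused item.
> 3. Let $\hat v_s=\mathbb E_{J'\sim q_s}V_{\hat P_t}(J')$, and let $\hat s$ maximize $\hat v_s$. Give each $s\ne\hat s$ probability $\pi_s=1/(m+\nu(\hat v_{\hat s}-\hat v_s))$, and give $\hat s$ the rest.
> 4. Draw $s\sim\pi$, play $J_t\sim q_s$, and pass the feedback to the estimator.

A round takes polynomial time and polynomially many evaluations of $V_{\hat P_t}$.

**Theorem 3.** *Assume (2). Let $J_t^*$ be the Bayes optimal sequence of round $t$, and $s_t^*$ its length. For a suitable $\nu$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T\big[V_P(J_t^*)-V_P(J_t)\big]\le\mathbb E\sum_{t=1}^T\varepsilon(s_t^*)+50K\sqrt{m\,b\,(1+b\Delta)\,T\,\mathrm{Est}}.$$
*In the vanilla scenario this is $\tilde O\big(dT/b+d\sqrt{bT\,\mathrm{Est}}\big)$.*

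For a fixed context, Theorem 1 gives a learner that needs no estimator.

**Corollary 1.** *Suppose the context is the same in every round, with item set $A$ and optimal length $s^*\ge1$. There is a polynomial-time algorithm, which does not use the features, whose expected regret for every population is at most $\varepsilon(s^*)T+|A|\,\mathrm{poly}(b)\log(2|A|T)$.*

**Regret bound comparison.** A $(1-1/e)$-regret bound permits a constant loss per round at every length, and Remark 1 shows that learning the greedy list can incur one. Theorem 3 reduces this loss to $\tilde O(d/b)$, which is necessary by Theorem 2. The bound does not depend on the number of items.

For $T\le b^3$, the linear term in the vanilla bound is dominated by the other term. With a parametric estimator, the unscaled regret then has the form $\sqrt{bT}$ that Santara et al. [2021] proved for independent outcomes. Their dependent model specifies conditional probabilities directly and is not a special case of ours.

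## 5 Conclusions

When sequences are long compared with the feature dimension, dependence costs only a $\tilde\Theta(d/b)$ fraction of the success probability.

The results have three limits. They are uninformative for lengths of order $d$ and for sharply decreasing rewards. With changing item sets, efficiency is relative to the estimator. Finally, we do not determine whether polynomially many samples suffice to beat $1-1/e$ at every length when computation is free.

## A Proofs for Section 3

Fix a finite item set $A$ and let $\eta=1/(8b^2)$. The first lemma is the only source of dimension dependence in Theorem 1(a).

**Lemma 1.** *Given a list $z_1,z_2,\dots$ of items of $A$, one can select at most $K$ of them in polynomial time so that the following holds. Each $z_i$ equals a combination of selected items among $z_1,\dots,z_i$, with coefficients in $[-2,2]$, plus a vector $e$ such that $|u^\top e|\le\eta$ for all admissible $u$.*

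*Proof.* Passing to the span of $A$ only lowers $d$, so assume that $A$ spans $\mathbb R^d$. One can find in polynomial time a basis $e_1,\dots,e_d\in A$ in which every item has coordinates in $[-2,2]$ [Awerbuch and Kleinberg, 2008].

Start with the working basis $\{\eta e_a/(2d)\}_{a\le d}$ and scan the list. If $z_i$ has a coefficient of absolute value above $2$ in the working basis, select $z_i$ and let it replace the corresponding basis vector.

Each replacement at least doubles the absolute determinant. In the coordinates $e_1,\dots,e_d$, this determinant starts at $(\eta/2d)^d$. By Hadamard's inequality it never exceeds $(2\sqrt d)^d$. So at most $K$ items are selected.

A selected item represents itself. Any other item has coefficients in $[-2,2]$ in the working basis when it is scanned. The surviving initial vectors contribute at most $d\cdot2\cdot\eta/(2d)=\eta$, in absolute value, to its inner product with $u$. ∎

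Given $J=\langle x_1,\dots,x_n\rangle$, list $A\setminus J$ in any order, followed by $x_n,\dots,x_1$. The *probe set* $B$ of $J$ is the selection that Lemma 1 makes from this list. Every $A\setminus J_j$ is a prefix of the list, so its items are represented by $B\setminus J_j$. In particular,
$$p_u(x)\le2p_u(B\setminus J_j)+\eta\qquad\text{for all }x\notin J_j.\tag{3}$$

**Lemma 2.** *For every sequence $J$ of length $n\le b$ there are numbers $\beta_y\in[0,1]$, $y\in J$, with $\sum_y(1-\beta_y)\le2k$ and the following property. If $u$ is admissible, $y\in J_j$ and $p_u(J_j)\le\Lambda$, then $\beta_y\le1-p_u(y)$.*

*Proof.* Apply Lemma 1 to $J$ in its own order. Remove the selected items and repeat until nothing is selected. Let $h(y)$ be the pass that selects $y$, with $h(y)=\infty$ if there is none.

Let $y\in J_j$. If $h(y)=\infty$, then $p_u(y)\le\eta$. Otherwise each of the first $h(y)$ selections $B'$ satisfies $p_u(y)\le2p_u(B'\cap J_j)+\eta$. These selections are disjoint, so averaging gives
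$$p_u(y)\le 2p_u(J_j)/h(y)+\eta.$$
Take $\beta_y=\max\{0,\,1-2\Lambda/h(y)-\eta\}$. Each pass selects at most $K$ items, and $1+\ln n\le\Lambda/2$. Hence $\sum_y(1-\beta_y)\le2\Lambda K(1+\ln n)+n\eta\le2k$. ∎

The next lemma concerns a single user, whose subscript we drop.

**Lemma 3.** *Let $R,S$ be sets of items, and let $\mu\ge0$ satisfy $p(x)\le\mu$ on $S\setminus R$.*

*(i) If $p(R)\le\Lambda$, then $N(R)-N(S)\le N(R)\,[\,p(S\setminus R)+2\Lambda\mu-p(R\setminus S)\,]$.*

*(ii) If $p(R)>\Lambda$, then $N(R)+\sum_{y\in R}N(R\setminus\{y\})\,p(y)\le1/b$.*

*Proof.* (i) Let $a=p(S\setminus R)$ and let $Z$ be the bracket. The claim is clear if $N(R)=0$ or $Z\ge1$. Otherwise $a+2\Lambda\mu<1+\Lambda\le2\Lambda$. Thus $\mu<1$ and $a/(1-\mu)<2\Lambda$, so
$$-\ln N(S\setminus R)\le\frac a{1-\mu}=a+\frac{a\mu}{1-\mu}\le a+2\Lambda\mu .$$
Also $N(R\setminus S)\le e^{-p(R\setminus S)}$. Therefore $N(S)/N(R)\ge e^{-Z}\ge1-Z$.

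(ii) The left side is at most $(1+e\,p(R))e^{-p(R)}\le4\Lambda e^{-\Lambda}\le\Lambda/(4b^2)$, and $\Lambda\le4b$. ∎

Fix $J$ and define the marginal gains
$$g_j(x)=\mathbb E_{u\sim P}\big[N_u(J_j\setminus\{x\})\,p_u(x)\big],\qquad\tau_j=g_j(x_j).$$
We use three elementary facts.

- The number $\tau_j$ is the probability of a first success at position $j$. So $\sum_j\tau_j\le1$, and $g_j(x_{j+1})=\tau_{j+1}$.
- We have $\sum_{y\in J_j}g_j(y)\le F(J_j)$, since the left side is the probability of exactly one success in $J_j$.
- Since $N_u(J_j\setminus\{y\})\ge N_u(J_j)$, for $y\in J_j$ and $x\notin J_j$ we have
$$F\big((J_j\setminus\{y\})\cup\{x\}\big)-F(J_j)\ge g_j(x)-g_j(y).\tag{4}$$

For a sequence $J^*$ of the same length as $J$, define
$$C_P=\sum_{j=1}^nw_j\Big[\sum_{x\in J^*_j\setminus J_j}g_j(x)+4\Lambda\sum_{z\in B\setminus J_j}g_j(z)-\sum_{y\in J_j\setminus J_j^*}\beta_y\,g_j(y)\Big].$$
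Neither $B$ nor the coefficients depend on $P$. This is what makes learning possible.

**Lemma 4.** *For every population, $V_P(J^*;\ell)-V_P(J;\ell)\le C_P+2/b$.*

*Proof.* Fix $u$ and $j$, and put $R=J_j$ and $S=J_j^*$. We claim that
$$N(R)-N(S)\le N(R)\big[p(S\setminus R)+4\Lambda p(B\setminus R)\big]-\sum_{y\in R\setminus S}\beta_yN(R\setminus\{y\})p(y)+\frac1b .$$
If $p(R)>\Lambda$, this follows from Lemma 3(ii). Otherwise apply Lemma 3(i) with $\mu=2p(B\setminus R)+\eta$, which (3) permits. We have $2\Lambda\eta\le1/b$, and Lemma 2 gives $\beta_yN(R\setminus\{y\})\le N(R)$. This proves the claim.

Take expectations, multiply by $w_j$, and sum using (1). ∎

**Lemma 5.** *Let $J$ be $b^{-2}$-stable under $P$, and put $\rho=\Delta+3/n$. Then*

*(a) $\sum_{j:\,x\notin J_j}w_jg_j(x)\le\rho$ for every $x\in A$;*

*(b) $C_P\le(6k+1)\rho$ for every $J^*$ of length $n$.*

*Proof.* Write $\delta=b^{-2}$, and recall that $w_j\le\Delta$ for $j<n$.

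(a) If $x=x_l$, move it to the front. Each prefix $j<l$ exchanges $x_j$ for $x$. By (4) and stability, the sum is at most $\sum_{j<l}w_j\tau_j+\delta\le\Delta+\delta$.

If $x\notin J$, delete $x_l$ and insert $x$ at the front. Prefixes $j<l$ exchange $x_j$ for $x$, and the others exchange $x_l$ for $x$. The sum is therefore at most $\Delta+\sum_{j\ge l}w_jg_j(x_l)+\delta$. Averaged over $l$, the middle term is at most $\frac1n\sum_jw_jF(J_j)\le2/n$.

(b) Define a permutation $\phi$ of the positions. If $x_a\in J^*$, let $\phi(a)$ be its position in $J^*$. Match the remaining positions of $J$ arbitrarily with those of the items of $J^*\setminus J$.

Fix $a$. Let $y=x_a$, and let $x$ be the item at position $\phi(a)$ of $J^*$. Consider the edit that deletes $y$ and inserts $x$ at position $\phi(a)$. It changes prefix $j$ as follows.

| Range of $j$ | Leaves | Enters |
|---|---|---|
| $\phi(a)\le j<a$ | $x_j$ | $x$ |
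| $a\le j<\phi(a)$ | $y$ | $x_{j+1}$ |
| $j\ge\max(a,\phi(a))$, if $x\ne y$ | $y$ | $x$ |

All other prefixes are unchanged. Put
$$I_a=\sum_{j:\,x\in J_j^*\setminus J_j}w_jg_j(x),\qquad O_a=\sum_{j:\,y\in J_j\setminus J_j^*}w_jg_j(y),$$
$$\Theta_a=\sum_{\phi(a)\le j<a}w_j\tau_j-\sum_{a\le j<\phi(a)}w_j\tau_{j+1}.$$
Whether or not $x=y$, inequality (4) and stability give $I_a-O_a\le\Theta_a+\delta$. We also have $|\Theta_a|\le\Delta\le\rho$, and $I_a\le\rho$ by part (a). Hence
$$I_a-\beta_yO_a=\beta_y(I_a-O_a)+(1-\beta_y)I_a\le\Theta_a+\delta+2(1-\beta_y)\rho.\tag{5}$$

The terms $\Theta_a$ nearly cancel. Since $\phi$ is a permutation,
$$n_j:=\#\{a>j:\phi(a)\le j\}=\#\{a\le j:\phi(a)>j\}.$$
Moreover $n_0=0$ and $n_j\le n_{j-1}+1$. Set $w_0=w_1$. Summation by parts and convexity of the rewards give
$$\sum_a\Theta_a=\sum_{j<n}w_jn_j(\tau_j-\tau_{j+1})\le\sum_{j<n}\tau_j(w_jn_j-w_{j-1}n_{j-1})\le\sum_{j<n}\tau_jw_j\le\Delta .$$

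Now sum (5) over $a$. By Lemma 2, the terms of $C_P$ that do not involve $B$ total at most $\Delta+n\delta+4k\rho\le(4k+1)\rho$. By part (a), the terms involving $B$ total at most $4\Lambda K\rho\le2k\rho$. ∎

**Proof of Theorem 1.** For part (a), Lemmas 4 and 5 bound the gap by $(6k+1)\rho+2/b\le7k\rho$.

For part (b), let $R$ and $S$ be the item sets of $J$ and $J^*$. Every finite item set contains a maximum-volume basis $B'$ of its span. By Cramer's rule, each item of the set has coefficients in $[-1,1]$ in this basis, so $p_u(x)\le p_u(B')$.

Let $B^+$ be such a basis of $S\setminus R$. Remove $\Lambda$ successive such bases from $R\setminus S$. Call their union $B^-$ and the remainder $Y$. Then $|Y|\ge|R\setminus S|-\Lambda d$, and every $y\in Y$ has $p_u(y)\le\theta:=p_u(B^-)/\Lambda$.

Suppose first that $p_u(R)\le\Lambda$. Then $\theta\le1$ and
$$p_u(Y)=p_u(R\setminus S)-\Lambda\theta\le(1-\theta)\,p_u(R\setminus S).$$
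It follows that $\sum_{y\in Y}N_u(R\setminus\{y\})p_u(y)\le N_u(R)\,p_u(R\setminus S)$. Indeed, the left side vanishes if $\theta=1$, and otherwise $N_u(R\setminus\{y\})\le N_u(R)/(1-\theta)$. Lemma 3(i) with $\mu=p_u(B^+)$ now yields
$$N_u(R)-N_u(S)\le N_u(R)\big[p_u(S\setminus R)+2\Lambda p_u(B^+)\big]-\sum_{y\in Y}N_u(R\setminus\{y\})p_u(y).$$
If $p_u(R)>\Lambda$, Lemma 3(ii) gives the same inequality with $1/b$ added on the right. In that case $1/b\le2(1-N_u(R))/b$.

Let $\tau=\min_{y\in R}g_b(y)$, so that $\tau\le F(R)/b$. By (4) and stability, $g_b(x)\le\tau+\delta$ for all $x\notin R$. Taking expectations,
$$F(S)-F(R)\le(|S\setminus R|+2\Lambda d)(\tau+\delta)-(|R\setminus S|-\Lambda d)\,\tau+2F(R)/b.$$
Since $|S\setminus R|=|R\setminus S|\le b$, the claim follows. ∎

**Proof of Theorem 2.** For some $c_0>0$, it is NP-hard to find a vertex cover of size at most $(1+c_0)\,\mathrm{opt}$ in a cubic graph [Alimonti and Kann, 2000]. Take such a graph on $n$ vertices, so that $\mathrm{opt}\ge n/2$. Put $d=n+1$ and $M=3n/2+b/2\le2b$.

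The items are the unit vector $e_v$ for each vertex $v$, and $b$ copies of $e_0/b$. Each edge $\{v,v'\}$ gives a user $e_v+e_{v'}$ of mass $1/M$. The user $e_0$ has mass $b/(2M)$.

A sequence with vertex set $C$ satisfies
$$MF=\#\{\text{edges covered by }C\}+\psi(b-|C|),\qquad\psi(i)=\tfrac b2\big(1-(1-1/b)^i\big).$$
The increments of $\psi$ on $\{0,\dots,b\}$ lie in $[1/(2e),1/2]$. Adding an endpoint of an uncovered edge therefore never decreases $F$. Complete $C$ to a cover $C'$ in this way. Comparing with a minimum cover gives
$$|C'|-\mathrm{opt}\le2eM(\max F-F).$$
If $\max F-F\le cd/b$, the right side is at most $4ecd\le16ec\cdot\mathrm{opt}$. Take $c=c_0/(16e)$.

For the second claim, simulate the learner for a sufficiently large polynomial $T$. The sequence from a uniformly random round has expected gap at most $\frac34cd/b$. By Markov's inequality its gap is at most $cd/b$ with probability at least $1/4$. This implies NP = RP. ∎

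## B Proofs for Sections 2.2 and 4

Fix a round and condition on the past and the context. Hats denote quantities computed under $\hat P=\hat P_t$. Put
$$v_s=\mathbb E_{J'\sim q_s}V_P(J'),\qquad h_s^2=\mathbb E_{J'\sim q_s}H^2_{J'}(P,\hat P).$$
Rewards lie in $[-1,1]$ and total variation is at most $H$, so $|v_s-\hat v_s|\le2h_s$.

**Lemma 6.** *Let $G=33K\sqrt{b(1+b\Delta)}$. Every sequence $J^\circ$ of length $s\in\mathcal S_t$ satisfies*
$$V_P(J^\circ)\le\hat v_s+\varepsilon(s)+Gh_s.$$

*Proof.* The claim is immediate for $s=0$. It also holds for $1\le s\le k$, where $\varepsilon(s)\ge2$. So assume $n=s-1\ge k$. Let $J$ be the stable sequence computed for $s$, and write $h=h_s$ and $\rho=\Delta+3/n$.

*Shortening the comparator.* Delete a uniformly random item of $J^\circ$, keeping the terminal loss $\ell_s$. The reward can fall only if the deleted item was the first success. So some $J^*$ of length $n$ satisfies $V_P(J^\circ)\le V_P(J^*;\ell_s)+2/s$. Define $C_P$ and $C_{\hat P}$ using $J$ and this $J^*$.

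*Cost of the perturbation.* Every item of $J$ other than $y$ is delayed by at most one position, which costs at most $\Delta$. Given $j$, the item $y$ is the first success of $J$ with probability at most $1/j$, and its delay then costs at most $(j-1)\Delta$. Hence
$$V_P(J;\ell_s)\le v_s+2\Delta\le\hat v_s+2h+2\Delta .$$

*Information from the perturbation.* Given $(j,y,z)$, the first success falls at position $j$ with probability $g_j(y)$, and at position $j+1$ with probability $g_j(z)$. Let $\xi_j(x)=|\sqrt{g_j(x)}-\sqrt{\hat g_j(x)}|$. Since $\sum_jw_j\le2$, the sampling rule gives
$$\sum_jw_j\sum_{y\in J_j}\xi_j(y)^2\le2nh^2,\qquad\sum_jw_j\sum_{z\in B\setminus J_j}\xi_j(z)^2\le2Kh^2 .$$
With $\hat g_j$ in place of $\xi_j^2$, these sums are at most $2$ and $K\rho$ respectively, the latter by Lemma 5(a) for $\hat P$.

The error $e_j(x)=|g_j(x)-\hat g_j(x)|$ is at most $2\xi_j(x)\sqrt{\hat g_j(x)}+\xi_j(x)^2$. By Cauchy–Schwarz,
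$$\sum_jw_j\sum_{y\in J_j}e_j(y)\le4\sqrt n\,h+2nh^2,\qquad\sum_jw_j\sum_{z\in B\setminus J_j}e_j(z)\le3K\sqrt\rho\,h+2Kh^2 .$$

For $x\notin J_j$, the gain $g_j(x)=\mathbb E[N_u(J_j)\,u^\top x]$ is linear in $x$. Lemma 1 therefore gives $e_j(x)\le2\sum_{z\in B\setminus J_j}e_j(z)+2\eta$. Using $4\Lambda\le n$ and $n\rho\ge1$, we conclude that
$$|C_P-C_{\hat P}|\le13nK\sqrt\rho\,h+8nKh^2+1/b .$$

*Combining the bounds.* Apply Lemma 4 to $P$ and Lemma 5(b) to $\hat P$. Since $2\Delta+2/s+3/b\le2\rho$,
$$V_P(J^\circ)\le\hat v_s+(6k+3)\rho+15nK\sqrt\rho\,h+8nKh^2 .$$
Here $(6k+3)\rho\le\varepsilon(s)$. Because $V_P(J^\circ)-\hat v_s\le2$, the last term may be replaced by $\min\{2,8nKh^2\}\le4\sqrt{nK}\,h$. The terms in $h$ then total at most $19nK\sqrt\rho\,h$. This is at most $Gh$, since $n^2\rho\le3b(1+b\Delta)$. ∎

**Proof of Theorem 3.** The probabilities in Step 3 satisfy
$$1/\pi_s\le m+\nu(\hat v_{\hat s}-\hat v_s)\quad\text{for all }s,\qquad\sum_s\pi_s(\hat v_{\hat s}-\hat v_s)\le m/\nu.$$
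Let $\bar h^2=\sum_s\pi_sh_s^2$. The learner's expected reward is at least $\hat v_{\hat s}-m/\nu-2\bar h$. For $s=s_t^*$, the AM–GM inequality gives
$$Gh_s\le\frac1{\nu\pi_s}+\frac{\nu G^2\pi_sh_s^2}4\le\frac m\nu+\hat v_{\hat s}-\hat v_s+\frac{\nu G^2\bar h^2}4 .$$
By Lemma 6, the expected regret of the round is at most
$$\varepsilon(s_t^*)+\frac{2m}\nu+\frac{\nu G^2\bar h^2}4+2\bar h .$$
Sum over $t$, and use (2) and Cauchy–Schwarz. With $\nu=\sqrt{8mT/(G^2\,\mathrm{Est})}$, the last three terms total at most $G\sqrt{2mT\,\mathrm{Est}}+2\sqrt{T\,\mathrm{Est}}$. This gives the stated bound. ∎

**Proof of Corollary 1.** Let $\delta=b^{-2}$. Run local search for each allowed length. Estimate every value it needs to within $\delta/8$, using $O(\delta^{-2}\log(2b|A|T))$ fresh plays. Accept an edit when its estimated gain exceeds $3\delta/4$.

While all estimates are accurate, each accepted edit gains more than $\delta/2$. Each search therefore accepts at most $4/\delta$ edits and ends at a $\delta$-stable sequence. Each step examines at most $b^2|A|$ edits. By Hoeffding's inequality and a union bound, all estimates are accurate with probability at least $1-1/T$.

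Finally, commit to the resulting sequence with the best estimate. By Theorem 1(a), its gap is at most $7k(\Delta+3/s^*)+\delta/4\le\varepsilon(s^*)$. ∎

**The estimators of Section 2.2.** Let $\hat P_t$ be the posterior mean under a prior on populations. It is itself a population. Its cumulative log loss exceeds that of any $Q$ by at most $\ln(1/\mathrm{prior}(Q))$. Since $H^2\le\mathrm{KL}$, the left side of (2) is at most
$$\ln(1/\mathrm{prior}(Q))+\mathbb E\sum_t\mathrm{KL}_{J_t}(P\,\|\,Q).\tag{6}$$
Taking $Q=P$ gives the first row of the table. The second row follows from the log-loss regret bound $(M-1)\ln(T+1)$ for the uniform prior on the simplex [Cover and Ordentlich, 1996].

For the third row, let $L=\lceil\sqrt{bT}\rceil$. Put a uniform prior on the $M^L$ tuples of $L$ vectors. A tuple defines the population $Q$ that gives weight $1-1/L$ to its empirical distribution and weight $1/L$ to the uniform distribution on all $M$ vectors.

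Draw a tuple from $P^L$, independently of the interaction. For fixed $J$, each empirical feedback probability has variance at most $P(o\mid J)/L$. Together with convexity of $H^2$, this gives $\mathbb E H_J^2(P,Q)\le(b+3)/L$.

All likelihood ratios $P(o\mid J)/Q(o\mid J)$ are at most $LM$. Ratios bounded by $V$ imply $\mathrm{KL}\le(2+\ln V)H^2$ [Foster et al., 2021]. Averaging (6) over the tuple gives
$$L\ln M+\frac{T(b+3)(2+\ln(LM))}{L}=O\big(\sqrt{bT}\log(bTM)\big).$$

## C Further Related Work

The closest analogue of Theorem 1 that we know is in experimental design. There, local search is nearly optimal once the budget is much larger than the dimension [Madan et al., 2019]. Filmus et al. [2024] improve on $1-1/e$ for coverage when the budget is a constant fraction of the number of items. Our condition involves only the dimension. Simchowitz et al. [2016] study identification of the best set under arbitrary dependence.

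Lemma 3 builds on the concavity of Poisson-rounded coverage [Dughmi et al., 2011]. Lemma 1 uses the determinant-doubling argument of Awerbuch and Kleinberg [2008]. Lemma 2 is an online form of a total sensitivity bound [Langberg and Schulman, 2010; Cohen et al., 2016]. Step 3 of Algorithm 1 is inverse gap weighting [Abe and Long, 1999; Foster and Rakhlin, 2020]. The reduction to Hellinger estimation follows Foster et al. [2021].
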